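# Time-Varying Uniform Values Can Break the Symmetry of Learning Bidders and Reverse the Revenue Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujimoto, Ariu, and Abe showed that time-varying values break revenue equivalence when first-price bidders learn by gradient ascent. They give all bidders one shared estimate, expecting that separate estimates would synchronize. We determine how far this expectation holds in their model of uniform values and affine bids, with finitely many states and estimates starting within the range of the basis values.

Two bidders always synchronize. For $n\ge3$ bidders there is a sharp threshold. Let $\chi$ be the maximum of $(m-m')(1/\Delta-1/\Delta')$ over pairs of states $U[m,m+\Delta]$ and $U[m',m'+\Delta']$. If $\chi<4n^2/(n-1)^2$, small differences between bidders vanish under every switching schedule. If the inequality is reversed, some periodic schedule prevents distinct estimates from ever synchronizing.

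This can reverse the known revenue ranking. In a three-state environment where synchronized bidders prefer second-price auctions, any distinct initial estimates lead to a duopoly, and the mean first-price payoff exceeds $n/2$ times the second-price payoff. When one bidder starts above $n-1$ exactly tied rivals, two states bring the revenue ratio arbitrarily close to $(n-1)/n$, its infimum in the model.

## 1 Introduction

First-price and second-price auctions raise the same equilibrium revenue when values are symmetric, independent, and private [1, 2]. If the value distribution moves, truthful second-price bidders stay in equilibrium, while first-price bidders have to chase it. Fujimoto, Ariu, and Abe [3] proved that this lag has a lasting effect. For uniform values, bidders gain from first-price auctions when the lower endpoint (the *basis value*) and the width (the *value interval*) move together. They lose when the two move in opposite directions.

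These results assume that all bidders hold the same estimate at every moment. The assumption makes the allocation efficient and reduces learning to one scalar equation. The remark on symmetry in [3] motivates it by the expectation that a common environment draws the estimates together. This suggests two questions.

> *In which environments do identical learners actually synchronize?*
>
> *If they do not, does the revenue ranking survive?*

We keep the uniform distributions, bids, and learning rule of [3], and let each bidder hold its own estimate. Our contributions are the following.

- **We find the threshold for synchronization.** For $n\ge3$ it is $\chi=4n^2/(n-1)^2$ (Thms. 1 and 2). The conclusions of [3] for positive correlation and for constant intervals therefore extend to separate learners who start close together. Negatively correlated states can lie on either side of the threshold.
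- **We reverse the ranking under negative correlation.** For every $n\ge3$, we construct an environment where arbitrarily small generic differences exclude all but two bidders for nearly all of the time (Thm. 3). In another, one bidder starting above exactly tied rivals makes the bidders' payoff an arbitrarily large multiple of the second-price payoff (Thm. 4).
- **We prove matching revenue bounds.** The second construction is asymptotically worst for the seller. The first is asymptotically worst under negative correlation when the two highest estimates converge to each other (Thm. 5).

### 1.1 Stability Analysis

The closest work is [3]. For a fixed distribution, Bichler, Hierhager, and Höhener [4] prove global convergence of symmetric gradient play, and explicitly leave player-specific strategies untreated. Separate gradient learners in fixed auctions are studied in [5, 6]. Low first-price revenue is also known for coarse equilibria [7] and Q-learning [8]. Periodic zero-sum games are studied in [9, 10], where "synchronization" in [10] refers to resonance with the environment. In our setting the symmetric equilibrium of every single state is locally stable, and the switching alone separates the bidders.

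We measure the growth of perturbations transverse to a synchronized trajectory, a standard method for coupled oscillators [11]. It is also classical that switching among stable systems can cause instability [12]. From Lemma 1 of [3] we borrow the observation that $\int h(x)\dot x\,dt$ stays bounded along a bounded trajectory.

## 2 Preliminary: Synchronized Bidders

### 2.1 Setting

There are $n\ge2$ bidders. Put
$$N=n-1,\qquad \alpha=N/n,\qquad \beta=n^2/N^2 .$$
A *state* is a pair $\theta=(m,\Delta)$ with $m\ge0$ and $\Delta>0$. In this state, values are independent and uniform on $[m,M]$, where $M=m+\Delta$. An *environment* is a piecewise constant path $\theta(t)$ in a finite set $\Theta$, with finitely many switches in bounded time.

We call $\Theta$ *positively correlated* if $(m-m')(\Delta-\Delta')>0$ for all distinct states. We call it *negatively correlated* if this product is always negative.

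Truthful second-price bidding gives revenue and per-bidder payoff
$$R^{\rm 2nd}=m+\frac{N\Delta}{n+1},\qquad w^{\rm 2nd}=\frac{\Delta}{n(n+1)}.$$
A first-price bidder who estimates the basis value as $x$ bids
$$b(v;x)=\alpha v+x/n. \tag{1}$$
This is the equilibrium bid when $x=m$. As in [3], the formula is applied to every $v$.

### 2.2 Known Revenue Ranking

Suppose all bidders share an estimate $y$. After a constant rescaling of time, [3] gives
$$\dot y=\frac{m-y}{\Delta},\qquad w^{\rm 1st}-w^{\rm 2nd}=\frac{\Delta\dot y}{n^2}. \tag{2}$$
We call $y(t)$ a *synchronized solution*.

Consider a periodic environment that visits at least two states. Theorems 1–3 of [3] state that the long-run average of $w^{\rm 1st}-w^{\rm 2nd}$ is positive under positive correlation, negative under negative correlation, and zero if $\Delta$ is constant. The revenue difference has the opposite sign.

## 3 Separate Learners

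### 3.1 Learning Dynamics

Now bidder $i$ uses its own estimate $x_i$ in (1). Write
$$[z]=\min(1,\max(0,z)),\qquad \delta_{ij}=\frac{x_i-x_j}{N\Delta}.$$
Its winning probability at value $m+\Delta u$ and its expected payoff are
$$G_i(m+\Delta u)=\prod_{j\ne i}[u+\delta_{ij}],\qquad w_i=\frac1{n\Delta}\int_m^M(v-x_i)G_i(v)\,dv .$$
Every bidder follows its own gradient at the same rate:
$$\dot x_i=nN\,\frac{\partial w_i}{\partial x_i}. \tag{3}$$
When the estimates coincide, this is (2).

Throughout, initial estimates lie in $I=[\min_\Theta m,\max_\Theta m]$. We label the bidders so that $x_1\ge\dots\ge x_n$. The *gaps* are $d_k=x_k-x_{k+1}$, and the *spread* is $s=x_1-x_n$.

**Lemma 1 (Growth of gaps).** *Solutions of (3) are unique, stay in $I^n$, and preserve both ties and strict inequalities between estimates. They satisfy $\dot x_1=(m-x_1)/\Delta+O(s)$. If $n=2$, then $\dot s\le-\min(1,s/\Delta)$. If $n\ge3$, then*
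$$\dot d_k=\big(\ell_k(x_1,\theta)+O(s)\big)d_k,\qquad \ell_k(y,\theta)=\frac1\Delta\left(\frac kN\,\frac{M-y}{\Delta}-1-\beta\right). \tag{4}$$
*The implicit constants depend only on $n$ and $\Theta$.*

The proof is in Appendix A. For any synchronized solution $y$, the lemma gives, almost everywhere,
$$\frac{d}{dt}|x_1-y|\le-\frac{|x_1-y|}{\max_\Theta\Delta}+O(s). \tag{5}$$

### 3.2 Long-Run Payoff

Let $R^{\rm 1st}$ be the expected highest bid, and let $w^{\rm 1st}=\frac1n\sum_iw_i$. We track both, because unequal estimates can misallocate the item.

Write $\bar f(T)=\frac1T\int_0^Tf\,dt$. A statement about $\bar f(\infty)$ is asserted for every limit point of $\bar f(T)$.

## 4 Theoretical Results

**Definition 1 (Contrast).** The *contrast* of $\Theta$ is
$$\chi=\max_{\theta,\theta'\in\Theta}\,(m-m')\left(\frac1\Delta-\frac1{\Delta'}\right).$$

Positive correlation and constant intervals both give $\chi=0$.

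### 4.1 Synchronization Threshold

**Theorem 1 (Synchronization by small contrast).**

1. *If $n=2$, then $s(t)\to0$ for every environment and initial condition.*
2. *If $n\ge3$ and $\chi<4\beta$, there are $\varepsilon,c,C>0$, depending only on $n$ and $\Theta$, such that in every environment $s(0)\le\varepsilon$ implies $s(t)\le Cs(0)e^{-ct}$.*

*In both cases, the time-averaged payoffs and revenue differ from those of a synchronized solution by $o(1)$ as $T\to\infty$.*

*Proof.* Part 1 follows from Lemma 1. For part 2, choose $\gamma\in(\chi/4,\beta)$ and define the bounded function
$$h(y)=\max\Big(\{0\}\cup\Big\{\frac1\Delta-\frac{\gamma}{m-y}:\ \theta\in\Theta,\ m>y\Big\}\Big).$$
We claim that every state and every $y$ satisfy
$$(m-y)\big(1/\Delta-h(y)\big)\le\gamma. \tag{6}$$
This is immediate when $m\ge y$. When $m<y$, every state with $m'>y$ satisfies
$$\frac1{\Delta'}-\frac1\Delta\le\frac{4\gamma}{m'-m}\le\frac{\gamma}{m'-y}+\frac{\gamma}{y-m}.$$
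Hence $h(y)\le1/\Delta+\gamma/(y-m)$, which is (6).

By (4),
$$\ell_N=\frac{m-y}{\Delta^2}-\frac\beta\Delta,\qquad \ell_k=\frac kN\ell_N-\Big(1-\frac kN\Big)\frac{1+\beta}{\Delta}.$$
Put $2c=(\beta-\gamma)/\max_\Theta\Delta$. Then (6) and Lemma 1 give
$$\dot d_k\le\Big(\frac kN\,h(x_1)\dot x_1-2c+O(s)\Big)d_k .$$
The integral of $h(x_1)\dot x_1$ is uniformly bounded. Integrating and summing over $k$ yields, for some $C\ge1$,
$$s(t)\le Cs(0)\exp\Big(-2ct+C\int_0^ts\Big).$$
Take $\varepsilon=c/(2C^2)$. As long as $s\le c/C$, we have $s(t)\le Cs(0)e^{-ct}\le c/(2C)$. By continuity this holds for all $t$.

In both cases, (5) now gives $x_i-y\to0$ for every $i$. Payoffs and revenue are continuous in the estimates, so the last claim follows. ∎

Part 2 cannot be made global. Alternate rapidly, for equal times, between $U[0,1]$ and $U[D,D+1]$ with $D$ large. Start two bidders at $D/2$ and the rest at $0$. By (A6) below, the rest never win and never move.

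**Theorem 2 (Symmetry breaking by large contrast).** *Let $n\ge3$ and $\chi>4\beta$. There are a periodic environment in $\Theta$ and $c>0$ such that every solution with $x_{n-1}(0)>x_n(0)$ has $\bar s(\infty)\ge c$. Its long-run welfare is at least $c$ below the efficient welfare.*

*Proof.* Choose states attaining $\chi$, with $D=m-m'>0$. Alternate between them, staying for times $\tau\Delta$ and $\tau\Delta'$. Equation (2) has a periodic solution $y$ that rises by $D\tanh(\tau/2)$ in the first state and falls by the same amount in the second. Along it, $\ell_N=(\dot y-\beta)/\Delta$. The integral of $\ell_N$ over one period is therefore
$$\chi\tanh(\tau/2)-2\beta\tau .$$
Since $\chi>4\beta$, this is positive for small $\tau$. Fix such a $\tau$, and let $\lambda>0$ be the time average of $\ell_N(y,\theta)$.

By (5), $\int_0^T|x_1-y|=O(1+\int_0^Ts)$. Since $\ell_N$ is affine in $y$, (4) gives
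$$\log\frac{d_N(T)}{d_N(0)}\ge\lambda T-C-C\int_0^Ts,$$
where $C$ does not depend on the solution. The left side is bounded above, so $\bar s(\infty)\ge\lambda/C$.

As $s$ is bounded, it exceeds $\lambda/(2C)$ for a long-run fraction of time bounded away from zero. The expected welfare loss is continuous in the estimates, and it is positive whenever $s>0$. Compactness gives the welfare claim. ∎

The threshold $4\beta$ lies in $(4,9]$. The pair $U[10,30]$, $U[20,30]$ simulated in [3] has $\chi=1/2$ and is safe. The pair $U[10,30]$, $U[29,30]$ has $\chi=18.05$ and is above the threshold for every $n\ge3$.

### 4.2 Reversal of Revenue Inequivalence

Both environments below are periodic and negatively correlated. By [3], synchronized bidders in them strictly prefer second-price auctions, and the seller strictly prefers first-price auctions.

**Theorem 3 (Reversal by duopoly).** *Fix $n\ge3$, put $H=18n$, and let $\eta>0$ be sufficiently small. Repeat the following three phases.*

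| Phase | Distribution | Duration |
|---|---|---|
| Reset | $U[0,H]$ | $T_0=2H\log(H/\eta)$ |
| Spike | $U[H,H+\eta]$ | $\eta$ |
| Normal | $U[2n,2n+1]$ | $\eta^{-1/2}$ |

*Consider any solution with $x_2(0)>x_3(0)$. Then $x_1-x_2\to0$. After finitely many periods, bidders $3,\dots,n$ have zero winning probability throughout every normal phase. As $\eta\to0$, uniformly over these solutions,*
$$\bar R^{\rm 1st}(\infty)\to2n+\frac16+\frac1{3n},\qquad \bar R^{\rm 2nd}(\infty)\to2n+\frac{n-1}{n+1},$$
$$\frac{\bar w^{\rm 1st}(\infty)}{\bar w^{\rm 2nd}(\infty)}\to\frac{(n+1)(3n-2)}{6n}>\frac n2 .$$

*Proof Sketch.* Each reset brings all estimates near zero. The next spike either leaves bidders $3,\dots,n$ behind or multiplies $d_2$ by $e^{\Omega(1/\eta)}$. The other phases shrink $d_2$ by at most a factor $e^{O(\eta^{-1/2})}$, so eventually every spike leaves those bidders behind. Their gradients then vanish, and the two leaders settle at a duopoly price. Appendix B contains the full proof.

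Both preferences are thus reversed, although the distribution is the same for all but a vanishing fraction of the time. If the trailing bidders are exactly tied, the payoff ratio is unbounded even for fixed $n$.

**Theorem 4 (Reversal by a single leader).** *Fix $n\ge3$, and let $\varepsilon>0$ be sufficiently small. Alternate between $U[0,\varepsilon^2]$ for time $3$ and $U[1,1+\varepsilon^6]$ for time $\varepsilon$. Every solution with $x_1(0)>x_2(0)=\dots=x_n(0)$ satisfies*
$$\frac{\bar R^{\rm 1st}(\infty)}{\bar R^{\rm 2nd}(\infty)}=\frac{n-1}{n}+O(\varepsilon),\qquad \frac{\bar w^{\rm 1st}(\infty)}{\bar w^{\rm 2nd}(\infty)}=\Omega(1/\varepsilon),$$
*with constants depending only on $n$.*

*Proof Sketch.* A substantial rise in the high state amplifies $d_1$ by more than the low state can undo. Since $d_1$ is bounded, such rises eventually stop. The estimates then stay near zero even when values are near one. Appendix C contains the full proof.

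The next theorem matches both constructions.

**Theorem 5 (Revenue floors).**

1. *Every solution satisfies $R^{\rm 1st}\ge\frac{n-1}{n}R^{\rm 2nd}$ at all times.*
2. *If $\Theta$ is negatively correlated and $x_1-x_2\to0$, then, as $T\to\infty$,*
$$\bar R^{\rm 1st}(T)\ge\bar m(T)+\Big(\frac16+\frac1{3n}\Big)\bar\Delta(T)-o(1).$$

*For $n\ge3$, neither constant can be increased.*

*Proof.* Estimates are nonnegative, so every bid is at least $\alpha v$. This proves part 1.

For part 2, put $\mu=m-(n/2-1)\Delta$. Equations (A2) and (A4) in Appendix A, with $P_1+P_2\le1$, give
$$\dot x_1\ge(\mu-x_1)/\Delta-o(1).$$
Negative correlation implies that a larger $\mu$ goes with a smaller $\Delta$. Let $\phi(y)$ be the largest $\Delta$ among states with $\mu>y$, or $0$ if there is none. Then $\Delta\le\phi(y)$ when $\mu>y$, and $\Delta\ge\phi(y)$ when $\mu<y$. Hence
$$\mu-x_1\le\phi(x_1)\frac{\mu-x_1}{\Delta}\le\phi(x_1)\dot x_1+o(1).$$
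The integral of $\phi(x_1)\dot x_1$ is bounded, so $\bar x_2(T)\ge\bar\mu(T)-o(1)$. Bidders 1 and 2 alone guarantee $R^{\rm 1st}\ge\alpha(m+2\Delta/3)+x_2/n$. Averaging proves part 2.

Sharpness follows from Thms. 4 and 3, respectively. ∎

### 4.3 Key Insight from Theorems

For $n\ge3$, compare two quantities along a synchronized solution:
$$\text{payoff difference}=\frac{\Delta\,\dot y}{n^2},\qquad \text{growth rate of the last gap}=\frac{\dot y-\beta}{\Delta}.$$
Under negative correlation, estimates rise in narrow states and fall in wide ones. Weighting this motion by $\Delta$ gives a negative average, which is the seller's advantage in [3]. Weighting the same motion by $1/\Delta$ gives a positive average, which pushes the bidders apart. The threshold marks where this push can overcome the damping $\beta/\Delta$.

## 5 Conclusion

For three or more bidders, the shared-estimate model is locally justified under every schedule when $\chi<4n^2/(n-1)^2$. It fails under some periodic schedule when $\chi$ is larger. In our examples, that failure reverses the preferences of both the seller and the bidders as a group.

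The results concern uniform values, the bids (1), and exact gradients in continuous time. We do not decide the case of equality at the threshold. We also leave open whether the floor $(n-1)/n$ can be approached from generic nearly equal estimates, since Thm. 4 uses exact ties.

# Appendix

## A Detailed Calculation and Proof of Lemma 1

**The gradient.** Let $A_i=G_i(M)$, $B_i=G_i(m)$, and $P_i=\Delta^{-1}\int_m^MG_i$. Thus $P_i$ is the winning probability, and $B_i\le P_i\le A_i$. Almost everywhere, $\partial G_i/\partial x_i=G_i'/N$. Integration by parts in (3) gives
$$\dot x_i=\frac{(M-x_i)A_i-(m-x_i)B_i}{\Delta}-nP_i. \tag{A1}$$
This vector field is locally Lipschitz and commutes with permutations of the bidders. Solutions are therefore unique, and ties and strict inequalities persist. On the diagonal the field equals $(m-x_1)/\Delta$, which gives the estimate for $\dot x_1$ in Lemma 1.

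For ordered estimates,
$$A_i=\prod_{j<i}[1-\delta_{ji}],\qquad B_1=\prod_{j\ge2}[\delta_{1j}],\qquad B_i=0\quad(i\ge2).$$
Bidder 1 has the largest winning probability, so
$$\dot x_1=\frac{(m-x_1)(1-B_1)}{\Delta}+1-nP_1,\qquad \max(1/n,B_1)\le P_1\le1. \tag{A2}$$
For $a\ge0$ and $u\in[0,1]$ we have $[u-a]\le u[1-a]$. Hence $P_n\le A_n/n$ and $\dot x_n\ge A_n(m-x_n)/\Delta$. Together with (A2), this shows that $I^n$ is invariant.

**The gaps.** Fix $k$ and write $\delta=\delta_{k,k+1}=d_k/(N\Delta)$. From (A1),
$$\dot d_k=\frac{(M-x_k)(A_k-A_{k+1})-d_kA_{k+1}-(m-x_k)B_k}{\Delta}-n(P_k-P_{k+1}). \tag{A3}$$
Here $A_k=\prod_{j\le k}[1-\delta_{jk}]$ and $A_{k+1}=\prod_{j\le k}[1-\delta_{jk}-\delta]$.

Also $P_i=Q((\delta_{ij})_{j\ne i})$, where $Q(a)=\int_0^1\prod_{j=1}^N[u+a_j]\,du$. The function $Q$ is symmetric. Each partial derivative lies in $[0,1]$ and equals $1/N+O(\max_j|a_j|)$. Passing from $P_{k+1}$ to $P_k$ raises one argument by $2\delta$ and the other $n-2$ by $\delta$. Therefore
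$$0\le A_k-A_{k+1}\le k\delta,\qquad 0\le B_k\le\delta,\qquad 0\le P_k-P_{k+1}\le n\delta. \tag{A4}$$
Substituting into (A3) gives
$$|\dot d_k|\le\Big(\frac{2|m-x_k|}{\Delta^2}+\frac{3n}{\Delta}\Big)d_k. \tag{A5}$$

Now let $n\ge3$. When $s\le N\Delta/2$, the same expressions give
$$A_k-A_{k+1}=(k+O(s))\delta,\qquad A_{k+1}=1+O(s),$$
$$B_k=O(s)\delta,\qquad P_k-P_{k+1}=(n/N+O(s))\delta.$$
The estimate for $B_1$ uses $n\ge3$. Substitution into (A3) proves (4). When $s>N\Delta/2$, (4) follows from (A5) by enlarging the constant.

**Two active bidders.** Suppose $n=2$ or $\delta_{13}\ge1$, and put $\delta=[\delta_{12}]$. For $j\ge3$, $G_j$ vanishes on $[m,M]$. Moreover $B_1=\delta$, $A_2=1-\delta$, and $P_2=1-P_1=(1-\delta)^2/2$. Equations (A1) and (A3) give
$$\dot x_j=0\ \ (j\ge3),\qquad \dot x_2=(1-\delta)\Big(\frac{M-x_2}{\Delta}-\frac n2(1-\delta)\Big),\qquad \dot d_1\le\delta-n(2\delta-\delta^2)\le-N\delta. \tag{A6}$$
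Taking $n=2$ completes the proof of Lemma 1. ∎

## B Proof of Thm. 3

All estimates lie in $[0,H]$. Implicit constants depend only on $n$.

**Step 1: The reset.** In this phase $B_1\le\delta_{12}\le1/N\le1/2$. By (A2), $\dot x_1\le-x_1/(2H)$. Every spike therefore begins with all estimates in $[0,\eta]$.

**Step 2: Estimates during a spike.** Let $\sigma\in[0,1]$ be the elapsed time divided by $\eta$, and let a prime denote $d/d\sigma$. Note that $\delta_{k,k+1}'=\dot d_k/N$.

By (A2), $x_1'\le H-x_1$. Hence $H-x_i\ge(H-\eta)/e\ge6n+n\eta$ for every $i$. Since $P_2\le A_2$, (A1) gives
$$x_2'\ge6nA_2. \tag{B1}$$

We next show that
$$A_2\ge\eta/(2H). \tag{B2}$$
Initially $A_2\ge1/2$. We have $1-B_1\le1-[\delta_{12}]^N\le NA_2$ and $P_1\ge B_1$. Thus (A2) gives
$$\dot x_1\le(H/\eta+n)NA_2-N.$$
This is negative when $A_2=\eta/(2H)$, while $\dot x_2\ge0$. So $A_2$ cannot cross that level. In particular, $\delta_{12}<1$ throughout the spike.

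If $\delta_{13}<1$, then $A_2-A_3=\delta_{23}(2-\delta_{13})\ge\delta_{23}$. Equations (A3) and (A4) then give $\dot d_2\ge\delta_{23}(6n/\eta-N-n^2)$. If $\delta_{13}\ge1$, then $\dot d_2=\dot x_2$. For small $\eta$ we obtain
$$\delta_{23}'\ge\begin{cases}\delta_{23}/\eta,&\delta_{13}<1,\\ A_2/\eta,&\delta_{13}\ge1.\end{cases} \tag{B3}$$

**Step 3: The two outcomes of a spike.** Let $E=\{\delta_{13}\ge1,\ \delta_{23}\ge\eta\}$. A solution cannot leave $E$ during a spike. Indeed, $\delta_{23}$ is nondecreasing. At a point of $E$ with $\delta_{13}=1$, we have $1-B_1=\delta_{23}\ge\eta$, so (A2) gives $\dot x_1\ge6n-N>0=\dot x_3$.

Outside $E$, (B2) and (B3) imply
$$d_2'\ge\frac{d_2}{2H\eta}. \tag{B4}$$

Call a spike *splitting* if the solution is in $E$ at $\sigma_0=1/(2H)$. Any other spike multiplies $d_2$ by at least $\exp(1/(4H^2\eta))$, by (B4).

In a splitting spike, (A6) applies from $\sigma_0$ onward. Hence
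$$x_3(1)=x_3(\sigma_0)\le x_1(\sigma_0)\le\eta+H\sigma_0\le1.$$
Also $\delta_{12}'\le-\delta_{12}$, so $A_2(\sigma)\ge1-e^{-(\sigma-\sigma_0)}$. By (B1),
$$x_2(1)\ge6n\int_0^{1-\sigma_0}(1-e^{-r})\,dr\ge6n(e^{-1}-\sigma_0)\ge2n.$$
A splitting spike therefore ends with
$$x_3\le1,\qquad x_2\ge2n,\qquad d_1\le N\eta. \tag{B5}$$

**Step 4: The following normal phase.** Start from (B5), and put $\mu=3n/2+1\le2n$. As long as $\delta_{13}\ge1$, (A6) shows that $x_3$ is constant and $\dot d_1\le-d_1$. It also gives
$$\dot x_2=(1-\delta_{12})(\mu-x_2+n\delta_{12}/2),\qquad \delta_{12}\le\eta.$$
Thus $x_2\ge\mu$ and $d_2\ge3n/2>N$. The condition $\delta_{13}\ge1$ therefore persists for the whole phase, and only bidders 1 and 2 can win. At elapsed time $t$,
$$0\le x_2-\mu\le He^{-t/2}+n\eta/2. \tag{B6}$$

**Step 5: Eventually every spike splits.** In reset and normal phases, (A5) gives $|\dot d_k|\le(2H+3n)d_k$. Between spikes, $d_2$ therefore shrinks by at most a factor $e^{O(\eta^{-1/2})}$.

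For small $\eta$, a non-splitting spike thus ends with $d_2$ at least $2H$ times its value at the end of the previous spike. Since $0<d_2\le H$, some spike splits. That spike ends with $d_2\ge1$, so the next one must also split. By induction, all later spikes split.

**Step 6: The leaders converge to each other.** Consider a period after the first splitting spike. It starts with $d_2\ge1$ by Step 4. Since $T_0=O(\log(1/\eta))$, its spike starts with $d_2\ge\eta^{O(1)}$. By (B4), the solution enters $E$ by $\sigma=O(\eta\log(1/\eta))$.

Until then, (A5) gives $d_1'\le O(1/\eta)\,d_1$. Afterwards $d_1$ does not increase during the spike. The reset and spike together thus multiply $d_1$ by at most $\eta^{-O(1)}$. The normal phase multiplies it by at most $e^{-\eta^{-1/2}}$. Hence $d_1\to0$.

**Step 7: The averages.** Reset and spike phases occupy a fraction $o(1)$ of the period, and payoffs and revenue are $O(1)$ in them. By (B5) and (B6), the long-run averages converge to their values in the normal state with two active bidders at $x_1=x_2=\mu$.

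There the winner's expected value is $2n+2/3$. The total bidder payoff is
$$\frac{2n+2/3-\mu}{n}=\frac12-\frac1{3n}.$$
Revenue is the difference, $2n+1/6+1/(3n)$. In the second-price auction, the total bidder payoff tends to $1/(n+1)$ and revenue tends to $2n+N/(n+1)$. ∎

## C Proof of Thm. 4

Put $\eta=\varepsilon^6$, $d=d_1$, and $\delta=\delta_{12}$. Bidders $2,\dots,n$ remain tied, and all estimates lie in $[0,1]$.

**Step 1: The low phase.** Apply (A2) separately to the cases $B_1\le1/2$ and $B_1\ge1/2$. Since $n\ge3$, this gives
$$\dot x_1\le-\tfrac12\min(1,x_1/\varepsilon^2). \tag{C1}$$
The phase therefore ends with $x_1\le\varepsilon^2e^{-1/(2\varepsilon^2)}\le\eta$. By (A5), it multiplies $d$ by at least $e^{-7\varepsilon^{-4}}$.

**Step 2: The high phase.** Initially $\delta\le1/2$, and (A6) prevents $\delta$ from exceeding $1$. Thus $B_1=\delta^N$. Equations (A3) and (A4) give
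$$\frac{\dot d}{\delta}\ge\frac{(1-x_1)(1-\delta^{N-1})}{\eta}-2n^2.$$
Since $N\ge2$, we have $1-\delta^{N-1}\ge1-\delta\ge(1-\delta^N)/N$. Combining this with (A2) yields
$$N\eta\,\frac{d}{dt}\log d\ge\frac{\max(\dot x_1,0)}{N}-2n^2. \tag{C2}$$

Let $V$ be the integral of $\max(\dot x_1,0)$ over the phase. Call the phase *calm* if $V\le3n^3\varepsilon$. By (C2), any other high phase multiplies $d$ by at least $e^{\varepsilon^{-5}}$. This outweighs the contraction in Step 1. Since $0<d\le1$, some high phase is calm.

**Step 3: Calm phases persist.** In a calm phase, $x_1\le\eta+3n^3\varepsilon\le1/2$. Whenever $\delta\le1/2$, (A2) gives
$$\dot x_1\ge\frac1{4\eta}-N\ge\frac1{5\eta}.$$
The total time with $\delta\le1/2$ is thus at most $5\eta V<\eta$. So $\delta>1/2$ at some moment in the last $\eta$ units of time. By (C2), the phase ends with $d\ge\eta e^{-n^2}$.

If the next high phase were not calm, it would end with
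$$d\ge\eta\exp\big(\varepsilon^{-5}-7\varepsilon^{-4}-n^2\big)>1,$$
which is impossible. Hence all later high phases are calm.

**Step 4: The averages.** In a calm high phase, all estimates are $O(\varepsilon)$. The phase contributes $\alpha\varepsilon+O(\varepsilon^2)$ to integrated first-price revenue and $\varepsilon/n+O(\varepsilon^2)$ to integrated total bidder payoff.

In the following low phase, (C1) brings $x_1$ down to at most $\varepsilon^2$ within time $O(\varepsilon)$. That phase contributes $O(\varepsilon^2)$, in absolute value, to each quantity.

Over one period, the second-price auction has integrated revenue $\varepsilon+O(\varepsilon^2)$ and integrated total bidder payoff of order $\varepsilon^2$. Taking ratios proves the theorem. ∎
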